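\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\hat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qv}{\langle B\rangle}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{A necessary and sufficient condition for dynamic programming with
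random initial data under degenerate $G$-expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study a finite horizon control problem with a compact
control set and Lipschitz dynamics under an arbitrary $G$-expectation. We
prove that the dynamic programming principle with random initial data holds
for all horizons and terminal costs if and only if the Hamiltonian satisfies
certain inequalities of Jensen type. Their number is the minimum of the state
dimension and a covering dimension of the $G$-expectation space, which does not
exceed the dimension of the noise. Under these inequalities the value function
is the unique viscosity solution of quadratic growth to the HJB equation. For
scalar noise with zero lower volatility and positive upper volatility, the
inequalities hold if the $ds$-drift is uncontrolled. The converse is true when
the diffusion coefficient never vanishes.

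\textbf{Key words}. Degenerate $G$-expectation, Dynamic programming principle,
Hamilton-Jacobi-Bellman equation, Covering dimension, Morse index

\textbf{AMS subject classifications.} 93E20, 60H10, 49L25

\section{Introduction}

Volatility uncertainty in finance leads to families of mutually singular
probability measures (see \cite{EJ}). Peng's $G$-expectation $\E$ provides a
stochastic calculus for such families (see \cite{P}). The covariance of the
$d$-dimensional $G$-Brownian motion $B$ is only known to lie in a set $\Sigma$.
If the model gives just an upper bound for the volatility, then $0\in\Sigma$
and $B$ is degenerate in every direction.

For non-degenerate $G$, the dynamic programming principle (DPP) and the
Hamilton-Jacobi-Bellman (HJB) equation are due to Hu and Ji \cite{HJ}; see also
Hu, Ji and Li \cite{HJL}. The work closest to ours is Li \cite{Li}. Theorems
4.7 and 5.3 there give the DPP and the HJB equation for the system
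\begin{equation}\label{sde}
\left\{
\begin{array}{rl}
dX_s^{t,\xi,u}=&b(s,X_s^{t,\xi,u},u_s)ds
+h_{ij}(s,X_s^{t,\xi,u},u_s)d\langle B^i,B^j\rangle_s
+\sigma(s,X_s^{t,\xi,u},u_s)dB_s,\\
X_t^{t,\xi,u}=&\xi,
\end{array}\right.
\end{equation}
with controls in $M_G^2$, provided that one coordinate of $B$ is
non-degenerate. The cost is
\begin{equation}\label{cost}
\begin{gathered}
J(t,\xi,u)=\E_t\big[\Phi(X_T^{t,\xi,u})+R_T^{t,\xi,u}\big],\\
R_r^{t,\xi,u}=\int_t^r f(s,X_s^{t,\xi,u},u_s)ds
+\int_t^r g_{ij}(s,X_s^{t,\xi,u},u_s)d\langle B^i,B^j\rangle_s .
\end{gathered}
\end{equation}
These proofs paste controls along partitions whose indicators belong to
$L_G^2$. Such partitions come from the non-degeneracy (see \cite{HWZ}), and
their construction fails when the lower volatility is zero (see \cite{LL}).
S\^{\i}rbu \cite{S1,S2} needs no ellipticity, but works with measurable
feedback strategies, which in general do not give controls in $M_G^2$. The
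difference matters: it is classical that continuous strategies can be too weak
in deterministic differential games (see \cite{BS}). This raises the question
of which systems admit dynamic programming under a given $G$.

We answer this question for the DPP with random initial data, which we call the
strong DPP. It says that the value at a random state is an $L_G^1$-limit of
costs of admissible controls. This is the step through which the usual DPP is
proved in \cite{HJL,Li}. Theorem \ref{main} shows that, under the Lipschitz and
continuity assumptions of \cite{Li} and for every $G$, the strong DPP holds for
all horizons and terminal costs exactly when the pointwise inequalities
(C$_k$) of Section 3 hold for $1\le k\le\min(n,\kappa(G))$. Here $n$ is the
state dimension and $\kappa(G)\le d$ is a covering dimension. These
inequalities also imply the usual DPP and the HJB equation.

The inequalities are automatic under the assumption of \cite{Li}. They also
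hold for every $G$ if the Hamiltonian is convex, and for $d=1$ if $b$ does not
depend on the control. The latter case includes the wealth equation
$dX_s=r_0X_sds+u_s(\mu\,d\qv_s+dB_s)$ with zero lower volatility, any compact
portfolio constraint and non-convex costs. For $G\ne0$ and $\min(n,d)=1$ the
criterion is the single inequality (C$_1$). We do not compute $\kappa(G)$ for
every $G$, but we show by an example that it affects the answer.

For sufficiency, we replace a partition by a martingale with values in a
simplex, and we realize weights as fractions of time. This is combined with
Perron's method, used in the spirit of \cite{S2}. For necessity, we prove a
maximum principle for minimax values. It rests on the finite-dimensional case
of the Morse index bound of Lazer and Solimini \cite{LS}. We then adapt the
classical description of dimension by unstable values (see \cite{HW}).

The rest of the paper is arranged as follows. Section 2 collects facts on
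$G$-expectation, and Section 3 states the problem and the main theorem.
Sections 4 and 5 prove sufficiency and derive the HJB equation. Section 6
proves necessity. Section 7 gives explicit criteria.

\section{Preliminaries}

The following facts can be found in \cite{DHP,P}. Let $B$ be the canonical
process on $\Omega_T=C_0([0,T];\R^d)$. Let $\Sy_d$ be the symmetric $d\times d$
matrices with the Euclidean norm, and $\Sy_d^+$ the nonnegative ones. Fix any
nonempty compact convex set $\Sigma\subset\Sy_d^+$ and put
\[
G(A)=\tfrac12\max_{\gamma\in\Sigma}\tr[A\gamma],\qquad
\bar\sigma^2=\max_{\gamma\in\Sigma}|\gamma| .
\]
We write $\E$ and $\E_t$ for the $G$-expectation and the conditional
$G$-expectation. The space $L_G^p(\Omega_t)$ is the completion under
$\|\xi\|_p=\E[|\xi|^p]^{1/p}$ of the bounded Lipschitz cylinder functions of
$(B_s)_{s\le t}$. The space $M_G^p(t,r)$ is the completion under
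$\E[\int_t^r|\eta_s|^pds]^{1/p}$ of the adapted step processes with such
coefficients. Using only the increments $B_s-B_t$, $s\in[t,r]$, gives
$L_G^p(\Omega_r^t)$ and $M_G^{p,t}(t,r)$. A bounded continuous function of a
vector in $L_G^1(\Omega_t)$ belongs to every $L_G^p(\Omega_t)$.

\begin{theorem}[\cite{DHP,P}]
There is a set $\mathcal P$ of probability measures with
$\E=\sup_{P\in\mathcal P}E_P$ on $L_G^1(\Omega_T)$. Under each
$P\in\mathcal P$, $B$ is a martingale with $d\qv_s/ds\in\Sigma$, and the
$G$-It\^o integral is the usual one. For $\gamma\in\Sigma$, the set
$\mathcal P$ contains the law $P_\gamma$ of $\gamma^{1/2}W$, where $W$ is a
standard Brownian motion.
\end{theorem}

We use this formula to extend $\E$ to Borel random variables. We set
$c(A)=\sup_{P\in\mathcal P}P(A)$, and q.s.\ means outside a set of capacity
zero. For $F\in M_G^1(t,r;\Sy_d)$,
\begin{equation}\label{K0}
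\E\Big[\tfrac12\int_t^r\tr[F_sd\qv_s]-\int_t^rG(F_s)ds\Big]=0 .
\end{equation}

A polyhedron is a finite union of closed simplices in a Euclidean space. The
projection onto the closed ball of radius $\rho$ about $0$ is denoted by
$\Pi_\rho$. The letter $C$ stands for constants whose value may vary.

\section{Formulation of the control problem}

Let $U\subset\R^m$ be nonempty and compact. Let $\U[t,r]$ and $\U^t[t,r]$ be
the $U$-valued elements of $M_G^2(t,r;\R^m)$ and $M_G^{2,t}(t,r;\R^m)$. In
(\ref{sde})--(\ref{cost}) repeated indices are summed. The coefficients are
deterministic functions on $[0,T]\times\R^n\times U$, with $b,h_{ij}$ valued in
$\R^n$, $\sigma$ in $\R^{n\times d}$, and $f,g_{ij}$ in $\R$. The following
assumptions of \cite{Li} are in force throughout.

\begin{description}
\item[(H1)] The functions $b,h_{ij},\sigma$ are Lipschitz in $(x,v)$, uniformly
in $s$. For some $L$, each $\varphi\in\{f,g_{ij},\Phi\}$ satisfies
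\[
|\varphi(s,x,v)-\varphi(s,x',v')|\le L\big[(1+|x|+|x'|)|x-x'|+|v-v'|\big].
\]
\item[(H2)] All coefficients are continuous in $s$, and $h_{ij}=h_{ji}$,
$g_{ij}=g_{ji}$.
\end{description}

A terminal cost is any $\Phi:\R^n\to\R$ as in (H1). For $u\in\U[t,T]$ and
$\xi\in L_G^p(\Omega_t;\R^n)$ with $p\ge2$, equation (\ref{sde}) has a unique
solution. The standard estimates (see \cite{HJ,P} and Theorem 3.2 in
\cite{Li}), which need no non-degeneracy, and H\"older's inequality give
\begin{gather}
\E_t\Big[\sup_{t\le s\le r}|X_s^{t,\xi,u}-\xi|^p\Big]
\le C(1+|\xi|^p)(r-t)^{p/2},\qquad |J(t,\xi,u)|\le C(1+|\xi|^2),\label{E1}\\
|J(t,\xi,u)-J(t,\xi',u')|\le C(1+|\xi|+|\xi'|)
\Big(|\xi-\xi'|+\E_t\Big[\int_t^T|u_s-u_s'|^2ds\Big]^{1/2}\Big).\label{E2}
\end{gather}
The value function is
\[
V(t,x)=\essinf_{u\in\U[t,T]}J(t,x,u),
\]
the greatest q.s.\ lower bound as in \cite{HJ}. Theorem \ref{det} shows that it
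exists and is deterministic for every $G$.

\begin{definition}
The strong DPP holds if, for all $t\in[0,T]$, $\xi\in L_G^2(\Omega_t;\R^n)$ and
$\zeta\in L_G^1(\Omega_t)$,
\begin{equation}\label{sdpp}
\inf_{u\in\U[t,T]}\E[\zeta+J(t,\xi,u)]=\E[\zeta+V(t,\xi)].
\end{equation}
\end{definition}

Here $\xi$ is the state reached at time $t$ and $\zeta$ is the cost already
incurred.

To state our condition, put for $k\ge0$
\[
G_k(A)=\inf\{G(A-S):S\in\Sy_d^+,\ \operatorname{rank}S\le k\}.
\]
Since $G$ is Lipschitz and positively homogeneous, either $G_k\equiv-\infty$,
or $G_k$ is $\frac12\bar\sigma^2$-Lipschitz with $G_k(0)=0$. Define
\begin{align*}
F_{ij}(t,x,p,A,v)&=(\sigma^TA\sigma)_{ij}+2\langle p,h_{ij}\rangle+2g_{ij},\\
H_k(t,x,p,A)&=\inf_{v\in U}\big\{G_k(F(t,x,p,A,v))+\langle p,b\rangle+f\big\},
\end{align*}
with the coefficients taken at $(t,x,v)$. Then $H:=H_0$ is the usual
Hamiltonian, and the HJB equation is
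\begin{equation}\label{hjb}
\partial_tV+H(t,x,\partial_xV,\partial^2_{xx}V)=0,\qquad V(T,\cdot)=\Phi .
\end{equation}

\begin{description}
\item[(C$_k$)] For all $(t,x)$, all $(p_i,A_i)\in\R^n\times\Sy_n$,
$0\le i\le k$, all probability vectors $(\theta_i)_{i=0}^k$ and all
$\lambda\ge0$,
\[
H_k\Big(t,x,\sum_i\theta_ip_i,\ \sum_i\theta_iA_i
+\lambda\sum_i(p_i-\bar p)(p_i-\bar p)^T\Big)
\le\sum_i\theta_iH(t,x,p_i,A_i),
\]
where $\bar p=(k+1)^{-1}\sum_ip_i$.
\end{description}

Condition (C$_0$) is trivial. The following number decides how many of the
others are needed.

\begin{definition}\label{kappa}
The dimension $\kappa(G)$ is the least integer $k\ge0$ with the following
property. For all $M\ge1$, $\eta\in L_G^1(\Omega_t;\R^M)$ and $\eps>0$, there
are $\eta'\in L_G^1(\Omega_t;\R^M)$ and a polyhedron $Q\subset\R^M$ with
$\dim Q\le k$ such that
\[
c\big(\{|\eta-\eta'|>\eps\}\cup\{\eta'\notin Q\}\big)\le\eps .
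\]
By Brownian scaling, this does not depend on $t\in(0,T]$.
\end{definition}

\begin{theorem}\label{main}
Let (H1) and (H2) hold, and let $G$ be arbitrary. Then $\kappa(G)\le d$, and
the following are equivalent.
\begin{description}
\item[(a)] (C$_k$) holds for $1\le k\le\min(n,\kappa(G))$.
\item[(b)] The strong DPP holds for every horizon $T'\in(0,T]$ in place of $T$
and every terminal cost.
\end{description}
If (a) holds, then for $0\le t\le r\le T$ and $x\in\R^n$,
\begin{equation}\label{dpp}
V(t,x)=\essinf_{u\in\U[t,r]}\E_t\big[V(r,X_r^{t,x,u})+R_r^{t,x,u}\big]
=\inf_{u\in\U^t[t,r]}\E\big[V(r,X_r^{t,x,u})+R_r^{t,x,u}\big],
\end{equation}
and $V$ is the unique continuous viscosity solution of (\ref{hjb}) with at most
quadratic growth in $x$.
\end{theorem}

\section{Dynamic programming principle}

We begin with two approximation lemmas, valid for every $G$. They take the
place of Lemmas 4.2 and 4.4 in \cite{Li}.

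\begin{lemma}\label{dim}
We have $\kappa(G)\le d$.
\end{lemma}

\begin{proof}
A vector in $L_G^1(\Omega_t)$ is a limit of bounded, Lipschitz, piecewise
affine functions of vectors $(B_{t_1},\dots,B_{t_N})$ with
$t_1<\dots<t_N\le t$. Such functions map polyhedra to polyhedra without raising
the dimension. A product of $d$ one-dimensional polyhedra has dimension $d$. So
it suffices to take one coordinate of $B$, again written $B$, and to
approximate $(B_{t_i})_{i\le N}$ as in Definition \ref{kappa} with $k=1$.

Let $\mathcal G_i=\eps(\mathbb Z+i/N)$. Different grids are at distance at
least $\rho=\eps/N$. For $\delta>0$ and $0<a<\rho/8$, set
\[
\Gamma_i=\int_{t_i}^t(\delta-\qv_s+\qv_{t_i})^+dB_s,\qquad
Y_i=B_{t_i}+\Gamma_i,
\]
\[
A_i=\{\dist(Y_i,\mathcal G_i)\le a\},\qquad
D_i=\{\qv_t-\qv_{t_i}\ge\delta\}.
\]
Since $\E[\Gamma_i^2]\le\delta^3/3$, we have
$c(|\Gamma_i|>\rho/8)\le C\delta^3/\rho^2$. Stop $B-B_{t_i}$ when its quadratic
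variation reaches $\delta$. The maximal inequality then gives
\[
c\Big(D_i^c\cap\Big\{\sup_{t_i\le s\le t}|B_s-B_{t_i}|\ge\rho/2\Big\}\Big)
\le4\delta/\rho^2 .
\]
Fix $\delta$ so that the sum over $i$ of these two bounds is less than
$\eps/3$. Under $P\in\mathcal P$, the Dambis-Dubins-Schwarz theorem gives, on
an extension, a Brownian motion $W$ independent of $B_{t_i}$ such that
$\Gamma_i=\int_0^\delta(\delta-r)dW_r$ on $D_i$. This integral has law
$N(0,\delta^3/3)$. Hence $P(A_i\cap D_i)\to0$ as $a\to0$, uniformly in $P$. Fix
$a$ with $\sum_ic(A_i\cap D_i)<\eps/3$.

Outside these three families of events, at most one $A_i$ occurs. Indeed, if
$A_i$ and $A_j$ occur with $i<j$, then $|B_{t_j}-B_{t_i}|\ge\rho/2$. This
forces $D_i$, and $A_i\cap D_i$ has been excluded.

Let $r_i:\R\to\R$ map each component of $\{\dist(\cdot,\mathcal G_i)\ge a\}$ to
its midpoint and be affine in between. Outside the same events,
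$|r_i(Y_i)-B_{t_i}|\le2\eps$ for all $i$, and all but at most one of the
$r_i(Y_i)$ are midpoints. Thus $(r_i(Y_i))_{i\le N}$ lies in a locally finite
union of lines. Intersecting this union with a large cube costs a further
capacity of at most $\eps/3$.
\end{proof}

Next we use the classical chattering device (see \cite{RC} for relaxed controls
in the $G$-framework). Let $v_1,\dots,v_N\in U$, and let $(\pi_l)_{l\le N}$ be
a probability vector with entries in $L_G^1(\Omega_s)$. The \emph{switching
control} on $[s,s')$ with weights $\pi$ takes the values $v_1,\dots,v_N$ on
consecutive intervals of lengths $\pi_l(s'-s)$. It belongs to $\U[s,s']$. To
see this, note that each switching time $\tau$ is in $L_G^1(\Omega_s)$, and
that the processes $r\mapsto1\wedge j(\tau-r)^+$ converge in $M_G^2(s,s')$ to
$1_{\{r<\tau\}}$ as $j\to\infty$. In particular, random admissible controls
exist for every $G\neq0$, even when $U=\{0,1\}$.

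\begin{lemma}\label{dense}
Each $u\in\U[t,T]$ is an $M_G^2$-limit of controls $u^{\mathbf B}\in\U[t,T]$ of
the following form: $\mathbf B=(B_{t_1},\dots,B_{t_N})$ with $t_i\le t$, and
$(u^q)_{q\in\R^{dN}}$ is a family in $\U^t[t,T]$ with
$\int_t^T|u^q_s-u^{q'}_s|^2ds\le C|q-q'|$ on every path. For such a control and
$\xi\in L_G^2(\Omega_t;\R^n)$,
\begin{equation}\label{freeze}
J(t,\xi,u^{\mathbf B})=J(t,x,u^q)\big|_{(x,q)=(\xi,\mathbf B)}\quad\text{q.s.}
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar u=\sum_j\xi_j1_{[s_j,s_{j+1})}$ be a step process close to $u$. Each
$\xi_j$ is a Lipschitz function of a common vector $\mathbf B$ and of
increments of $B$ on $[t,s_j]$. Take a finite $\eps$-net $(v_l)$ of $U$. For
$y\in\R^m$ let $\pi(y)$ be the probability vector with
\[
\pi_l(y)\ \text{proportional to}\ (\dist(y,U)+2\eps-|y-v_l|)^+ .
\]
The normalizing sum is at least $\eps$, so $\pi$ is Lipschitz. On
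$[s_j,s_{j+1})$ let $u^{\mathbf B}$ be the switching control with weights
$\pi(\xi_j)$, and obtain $u^q$ by writing $q$ for $\mathbf B$. The switching
times are Lipschitz in $q$, and
$|u^{\mathbf B}_s-u_s|\le2|\bar u_s-u_s|+2\eps$. This proves the first
assertion.

For $u'\in\U^t[t,T]$, the quantity $J(t,x,u')$ is a constant, because the total
cost lies in $L_G^1(\Omega^t_T)$. By (\ref{E2}), $J(t,x,u^q)$ is continuous in
$(x,q)$, and
\[
|J(t,\xi,u^{\mathbf B})-J(t,x,u^q)|
\le C(1+|\xi|+|x|)(|\xi-x|+|\mathbf B-q|^{1/2})
\]
holds q.s., simultaneously for all rational $(x,q)$. Let $(x,q)$ tend to
$(\xi(\omega),\mathbf B(\omega))$.
\end{proof}

\begin{theorem}\label{det}
For every $G$, the value function exists and
$V(t,x)=\inf_{u\in\U^t[t,T]}J(t,x,u)$. It is continuous and has quadratic
growth, and each $V(t,\cdot)$ is a terminal cost. Moreover,
\begin{gather}
J(t,\xi,u)\ge V(t,\xi)\quad\text{q.s., for }
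\xi\in L_G^2(\Omega_t;\R^n),\ u\in\U[t,T],\label{lower}\\
V(t,x)\ge\inf_{u\in\U^t[t,r]}\E\big[V(r,X_r^{t,x,u})+R_r^{t,x,u}\big]
\quad\text{for }t\le r\le T.\label{half}
\end{gather}
\end{theorem}

\begin{proof}
Let $V_0$ denote the infimum over $\U^t[t,T]$. Lemma \ref{dense} and (\ref{E2})
give $J(t,\xi,u)\ge V_0(t,\xi)$ for all $u\in\U[t,T]$. Since
$\U^t[t,T]\subset\U[t,T]$, it follows that $V=V_0$. The growth and the
regularity in $x$ follow from (\ref{E1}) and (\ref{E2}). For $u\in\U^t[t,T]$,
the flow and tower properties give
\begin{equation}\label{flow}
J(t,x,u)=\E\big[R_r^{t,x,u}+J(r,X_r^{t,x,u},u)\big].
\end{equation}
With (\ref{lower}) this yields (\ref{half}). Then (\ref{E1}) gives
$V(t,x)\ge V(r,x)-C(1+|x|^2)\sqrt{r-t}$. Conversely, extend any
$u\in\U^r[r,T]$ by a constant on $[t,r)$. By (\ref{flow}), (\ref{E1}) and
(\ref{E2}), $V(t,x)\le J(r,x,u)+C(1+|x|^2)\sqrt{r-t}$. Hence $V$ is continuous.
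\end{proof}

By (\ref{lower}), the strong DPP is equivalent to
\begin{equation}\label{sdpp2}
\inf_{u\in\U[t,T]}\E[J(t,\xi,u)-V(t,\xi)]=0\quad\text{for all }t\text{ and }\xi.
\end{equation}
We shall construct the required controls from piecewise smooth supersolutions.
Write $H[\phi]=H(t,x,\partial_x\phi,\partial^2_{xx}\phi)$ and
$F[\phi,v]=F(t,x,\partial_x\phi,\partial^2_{xx}\phi,v)$. Fix $C_*$ so large
that $\phi_*=C_*e^{C_*(T-t)}(1+|x|^2)$ satisfies $\phi_*(T,\cdot)\ge\Phi$ and
\begin{equation}\label{star}
\partial_t\phi_*+G(F[\phi_*,v])+\langle\partial_x\phi_*,b\rangle+f<0
\quad\text{for all }(t,x,v).
\end{equation}
Let $\mathcal T$ be the set of smooth $\phi$ on $[0,T]\times\R^n$ such that,
for large $|x|$, $\phi-\phi_*$ is a nonincreasing function of $t$ alone. Let
$\mathcal S$ be the set of functions $w=\min_{i\le N}\phi_i$, with
$\phi_i\in\mathcal T$, such that
\[
w(T,\cdot)\ge\Phi,\qquad
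\partial_t\phi_i+H[\phi_i]<0\ \text{ on }\{\phi_i=w\}\text{ for each }i.
\]
The class $\mathcal S$ contains $\phi_*$ and is closed under finite minima.

\begin{proposition}\label{verif}
Assume (a) of Theorem \ref{main}, and let $w\in\mathcal S$. Then, for all
$t\in[0,T]$ and $\xi\in L_G^2(\Omega_t;\R^n)$,
\[
\inf_{u\in\U[t,T]}\E[J(t,\xi,u)-w(t,\xi)]\le0 .
\]
\end{proposition}

\begin{proof}
It suffices to prove that, for $t<r\le T$,
\begin{equation}\label{step}
\inf_{u\in\U[t,r]}\E\big[w(r,X_r^{t,\xi,u})+R_r^{t,\xi,u}-w(t,\xi)\big]
\le C(1+\|\xi\|_2)(r-t)^{3/2},
\end{equation}
with $C$ independent of $t,r,\xi$. Indeed, apply (\ref{step}) successively on a
uniform partition of $[t,T]$ and concatenate the controls. The norms
$\|X_s\|_2$ are bounded uniformly in the control. By subadditivity, the total
error is of the order of the square root of the mesh.

Write $w=\min_{i\le N}\phi_i$ and $E_i=\phi_i-w$. The $E_i$ are nonnegative,
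bounded and Lipschitz. The set $\{\partial_t\phi_i+H[\phi_i]\ge0\}$ is compact,
and $E_i>0$ on it. Hence, for some $C_w$,
\begin{equation}\label{pen}
\partial_t\phi_i+H[\phi_i]\le C_wE_i\quad\text{everywhere}.
\end{equation}
Let $\ell=\min(n,\kappa(G))$. Let $\Delta$ be the set of probability vectors in
$\R^N$, and $\Delta^\ell$ the compact subset of those with at most $\ell+1$
positive entries. Fix $\nu\in(0,1)$ and put
\[
\phi_\theta=\sum_i\theta_i\phi_i,\qquad
\Psi(s,x,\theta)=\phi_\theta(s,x)-\tfrac\nu2|\theta|^2 .
\]

\emph{Step 1: actions.} An action is a triple $a=(v,I,\Lambda)$. Here $v\in U$,
$I\subset\{1,\dots,N\}$ is nonempty, and $\Lambda\in\R^{N\times d}$ has its
columns in
\[
\mathbb H_I=\Big\{y\in\R^N:y_i=0\text{ for }i\notin I,\ \sum_iy_i=0\Big\}.
\]
Set $\Lambda_a(\theta)=\Lambda\prod_{i\in I}(\theta_i^+\wedge1)$. Let $Y$ be
the $N\times d$ matrix with rows $(\partial_x\phi_i)^T\sigma(s,x,v)$. On
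$[0,T]\times\R^n\times\Delta$ define
\begin{align*}
\mathcal L_a={}&\partial_t\phi_\theta+\langle\partial_x\phi_\theta,b\rangle+f
-C_w\sum_i\theta_iE_i\\
&+G\big(F[\phi_\theta,v]+\Lambda_a^TY+Y^T\Lambda_a
-\nu\Lambda_a^T\Lambda_a\big).
\end{align*}
Outside a fixed ball in $x$ the rows of $Y$ coincide, so $\Lambda_a^TY=0$.
There (\ref{star}) gives $\mathcal L_a\le0$ for every $a$. Thus each
$\mathcal L_a^+$ is bounded and uniformly continuous.

We claim that $\inf_a\mathcal L_a(s,x,\theta)\le0$ for $\theta\in\Delta^\ell$.
Let $I$ be the support of $\theta$ and $k=|I|-1\le\ell$. Let
$p_i=\partial_x\phi_i(s,x)$, and let $\bar p$ be their average over $I$. Let
$Y_I$ have rows $(p_i-\bar p)^T\sigma$ for $i\in I$ and zero rows otherwise.
Since $\dim\mathbb H_I=k$, any $S\in\Sy_d^+$ of rank at most $k$ equals
$\Lambda_0^T\Lambda_0$ for some $\Lambda_0$ with columns in $\mathbb H_I$.
Choose $\Lambda$ so that $\Lambda_a(\theta)=\nu^{-1}Y_I+\nu^{-1/2}\Lambda_0$.
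Then $\Lambda_a^TY=\Lambda_a^TY_I$, and completing the square gives
\[
\Lambda_a^TY+Y^T\Lambda_a-\nu\Lambda_a^T\Lambda_a
=\nu^{-1}\sigma^T\sum_{i\in I}(p_i-\bar p)(p_i-\bar p)^T\sigma-S .
\]
Take the infimum over $S$ and $v$. The claim follows from (C$_k$) with
$\lambda=1/\nu$ and from (\ref{pen}).

By compactness there are finitely many actions $a_l$ with
$\min_l\mathcal L_{a_l}^+<\nu$ on $[0,T]\times\R^n\times\Delta^\ell$. Let
$\pi(s,x,\theta)$ be the continuous probability vector with $\pi_l$
proportional to $(\min_j\mathcal L_{a_j}^++\nu-\mathcal L_{a_l}^+)^+$. Then
\begin{equation}\label{good}
\theta\in\Delta^\ell,\ \pi_l(s,x,\theta)>0\quad\Longrightarrow\quad
\mathcal L^+_{a_l}(s,x,\theta)<2\nu .
\end{equation}

\emph{Step 2: initial weights.} Apply Definition \ref{kappa} to $\xi$ with a
small $\eps$; for $t=0$ take $\xi'=\xi$. This gives $\xi'$ and a polyhedron
$Q\subset\R^n$ with $\dim Q\le\ell$. Triangulate $Q$ finely. Map each vertex
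$x$ to the $i$-th unit vector, for some $i$ with $E_i(t,x)=0$. Extend this map
affinely on simplices, and then continuously to a map $\R^n\to\Delta$. Let
$\theta_t$ be its value at $\xi'$. For small $\eps$ there is an event $A$ with
$c(A)\le\eps$ outside which
\begin{equation}\label{init}
\theta_t\in\Delta^\ell,\qquad E_i(t,\xi)\le\nu\ \text{ whenever }\theta_t^i>0 .
\end{equation}

\emph{Step 3: the control.} Take a partition $(s_j)$ of $[t,r]$. Recursively,
let $a_s$ switch among the $a_l$ on $[s_j,s_{j+1})$ with weights
$\pi(s_j,X_{s_j},\theta_{s_j})$. Let $u_s$ be the first component of $a_s$, let
$X=X^{t,\xi,u}$, and let
\[
d\theta_s=\Lambda_{a_s}(\theta_s)dB_s .
\]
On each interval these are $G$-SDEs with Lipschitz coefficients in $M_G^2$. So
the recursion is well defined and $u\in\U[t,r]$. The sum of the $\theta^i_s$ is
constant. The diffusion coefficient of $\theta^i$ is $\theta^i$ times a bounded
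process, so under each $P$ the process $\theta^i$ is $\theta^i_t$ times a
stochastic exponential. Hence $\theta_s$ stays in $\Delta$ and keeps its
support.

Apply It\^o's formula under each $P$ and use
$\frac12\tr[M\,d\qv_s]\le G(M)ds$. The stochastic integrands are bounded by a
multiple of $1+|X_s|^2$, so by (\ref{E1}) and the Burkholder-Davis-Gundy
inequality their integrals have mean zero. We get
\[
\E\big[\Psi(r,X_r,\theta_r)+R_r^{t,\xi,u}-\Psi(t,\xi,\theta_t)\big]
\le\E\int_t^r\mathcal L^+_{a_s}(s,X_s,\theta_s)ds
+C_w\E\int_t^r\sum_i\theta^i_sE_i(s,X_s)ds .
\]
Let the mesh tend to zero. The increments of $(X,\theta)$ over the subintervals
tend to zero in $L_G^2$, uniformly. By (\ref{good}) and uniform continuity, the
upper limit of the first term on the right is at most $2\nu T+C_\nu\eps$, where
$C_\nu$ does not depend on $\eps$. By (\ref{init}) and the constancy of the
support,
\[
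\sum_i\theta^i_sE_i(s,X_s)\le\nu+C(|X_s-\xi|+s-t+1_A).
\]
Finally, $\Psi(r,X_r,\theta_r)\ge w(r,X_r)-\nu/2$ and
$\Psi(t,\xi,\theta_t)\le w(t,\xi)+\nu+C1_A$. Using (\ref{E1}), and letting
first $\eps\to0$ and then $\nu\to0$, we obtain (\ref{step}).
\end{proof}

\section{HJB equation}

We now identify $V$ with the lower envelope of $\mathcal S$. This gives the HJB
equation and completes the proof of the DPP. Viscosity solutions are understood
as in \cite{CIL}. Thus a smooth $\phi$ touching a subsolution from above
satisfies $\partial_t\phi+H[\phi]\ge0$ at the contact point, and the reverse
inequality holds for $\phi$ touching a supersolution from below.

\begin{lemma}\label{comp}
Let $w_1$ be an upper semicontinuous subsolution and $w_2$ a lower
semicontinuous supersolution of (\ref{hjb}) on $(0,T]\times\R^n$. If both have
quadratic growth and $w_1(T,\cdot)\le w_2(T,\cdot)$, then $w_1\le w_2$.
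\end{lemma}

\begin{proof}
Let $\chi=e^{\lambda(T-t)}(1+|x|^2)^2$. Since $G$ is sublinear and
$b,h_{ij},\sigma$ have linear growth, for large $\lambda$ the function
$w_2+\eps\chi$ is a supersolution for all $\eps>0$. It exceeds $w_1$ for large
$|x|$. On a ball, $H$ is an inf-sup of linear operators whose drifts, running
costs and diffusion matrices $\sigma\gamma^{1/2}$ are uniformly Lipschitz in
$x$. For such operators, a subsolution lying below a supersolution on the
parabolic boundary does so inside (Example 3.6 and Theorem 8.2 in \cite{CIL}).
Let $\eps\to0$.
\end{proof}

We also need a short-time expansion. Fix $(t,x_0)$ and a smooth $\phi$ whose
derivatives have polynomial growth. Let $F^\phi(v)$ and $l^\phi(v)$ be the
values at $(t,x_0,v)$ of $F[\phi,v]$ and
$\partial_t\phi+\langle\partial_x\phi,b\rangle+f$. For $r=t+\delta$ and
$u\in\U^t[t,r]$, It\^o's formula gives
\begin{equation}\label{ito}
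\phi(r,X_r^{t,x,u})+R_r^{t,x,u}-\phi(t,x)
=\int_t^rl^\phi(u_s)ds+\tfrac12\int_t^r\tr[F^\phi(u_s)d\qv_s]
+\mathcal M+\mathcal E .
\end{equation}
Here $\mathcal M$ has mean zero under every $P\in\mathcal P$. By (\ref{E1}) and
the continuity of the coefficients, $\delta^{-1}\E[|\mathcal E|]\to0$ as
$\delta+|x-x_0|\to0$, uniformly in $u$.

\begin{theorem}\label{suff}
Assume (a) of Theorem \ref{main}. Then the strong DPP and (\ref{dpp}) hold, and
$V$ is the unique continuous viscosity solution of (\ref{hjb}) with quadratic
growth.
\end{theorem}

\begin{proof}
We first show, as in \cite{Li}, that $V$ is a supersolution. Let $\phi$ touch
$V$ from below at $(t,x_0)$, $t<T$. After changing $\phi$ away from this point,
we may assume that $\phi\le V$ everywhere and that (\ref{ito}) applies. Since
$l^\phi(v)+G(F^\phi(v))\ge(\partial_t\phi+H[\phi])(t,x_0)$ for all $v$, the
relations (\ref{half}), (\ref{ito}) and (\ref{K0}) give
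$0\ge\delta(\partial_t\phi+H[\phi])(t,x_0)-o(\delta)$, as required.

Let $\underline w=\inf_{w\in\mathcal S}w$. It is upper semicontinuous, and
$V\le\underline w\le\phi_*$ by Proposition \ref{verif}. As $\mathcal S$ is
closed under minima, a finite covering argument shows the following:
\begin{equation}\label{dini}
\begin{array}{c}
\text{if $\psi$ is continuous and $\underline w<\psi$ on a compact set,}\\
\text{then some $w\in\mathcal S$ with $w\le\phi_*$ satisfies $w<\psi$ there.}
\end{array}
\end{equation}

Given $x_0$ and $\eps>0$, take a smooth $\psi\ge\Phi$ with
$\psi(x_0)\le\Phi(x_0)+\eps$ and $\psi=\phi_*(T,\cdot)$ for large $|x|$. For
large $\lambda$, the function $\phi_*+\psi-\phi_*(T,\cdot)+\lambda(T-t)$ is in
$\mathcal S$. Hence $\underline w(T,\cdot)\le\Phi$.

Suppose that $\underline w$ is not a subsolution. Then there are a closed ball
$D\subset(0,T)\times\R^n$ and a smooth $\psi$ with $\partial_t\psi+H[\psi]<0$
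on $D$, such that $\underline w-\psi$ has a strict maximum $0$ over $D$ at the
centre. Let $D'$ be the concentric open ball of half the radius. By
(\ref{dini}) there are $\eps>0$ and $w\in\mathcal S$ with $w<\psi-\eps$ on
$D\setminus D'$. Let $0\le\chi\le1$ be smooth, supported in $D$ and equal to
$1$ on $D'$. Choose $C$ with $\phi_*+C>w$, and set
$\phi=\chi(\psi-\eps)+(1-\chi)(\phi_*+C)\in\mathcal T$. Then $\phi>w$ outside
$D'$, so $w\wedge\phi\in\mathcal S$. But $w\wedge\phi<\underline w$ at the
centre, a contradiction.

By Lemma \ref{comp}, $\underline w=V$ for $t>0$. So $V$ is a viscosity
solution, and it is unique by the same lemma. The subsolution inequality
extends to $t=0$ by adding $\eps/t$ to the test function, as usual.

We next prove (\ref{sdpp2}). For $t=0$ it is contained in Theorem \ref{det}.
For $t>0$ and $\eps,\rho>0$, (\ref{dini}) gives $w\in\mathcal S$ with
\[
0\le w(t,x)-V(t,x)\le\eps+C(1+|x|^2)1_{\{|x|>\rho\}} .
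\]
Since $\xi\in L_G^2$, we have $\E[(1+|\xi|^2)1_{\{|\xi|>\rho\}}]\to0$ as
$\rho\to\infty$. Thus Proposition \ref{verif} yields (\ref{sdpp2}).

Finally, let $u\in\U^t[t,r]$. Concatenating $u$ with any $u'\in\U[r,T]$ gives
\[
V(t,x)\le\E\big[R_r^{t,x,u}+J(r,X_r^{t,x,u},u')\big].
\]
Take the infimum over $u'$ and use (\ref{sdpp}). This gives equality in
(\ref{half}). The two infima in (\ref{dpp}) agree by Theorem \ref{det}, applied
with horizon $r$ and terminal cost $V(r,\cdot)$.
\end{proof}

Condition (a) does not involve $\Phi$ and passes to shorter horizons. So (a)
implies (b).

\section{Necessity of the condition}

In the next two lemmas, $k\ge1$ and $G_k$ is finite. For
$F\in M_G^1(t,r;\Sy_d)$ put
\[
K(F)=\tfrac12\int_t^r\tr[F_sd\qv_s]-\int_t^rG_k(F_s)ds,
\qquad\text{so that}\quad|K(F)|\le\bar\sigma^2\int_t^r|F_s|ds .
\]
Fix $t=s_0<\dots<s_N=r$. Write $z=(q,y_1,\dots,y_N)\in\R^M$, where
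$y_j\in\R^d$ and $q$ is a Euclidean parameter. Let $\iota_j$ embed $\R^d$ as
the $y_j$-block. Let $\varphi(z)\in\R$ and
$F_j(z)=F_j(q,y_1,\dots,y_{j-1})\in\Sy_d$ be bounded and uniformly continuous.
Define $\Theta(r,\cdot)=\varphi$ and, for $s\in[s_{j-1},s_j]$,
\begin{equation}\label{theta}
\Theta(s,z)=\E\Big[\Theta\big(s_j,z+\iota_j(B_{s_j}-B_s)\big)
+\tfrac12\tr[F_j(z)(\qv_{s_j}-\qv_s)]\Big]-(s_j-s)G_k(F_j(z)).
\end{equation}
This function is bounded and uniformly continuous. The increments of $(B,\qv)$
are independent of the past. Therefore (\ref{theta}) remains true with $s_j$
replaced by any $s'\in[s,s_j]$, and
\begin{equation}\label{theta0}
\Theta(t,(q,0))=\E\Big[\varphi(q,\Delta B)
+K\Big(\sum_jF_j(q,\Delta B)1_{[s_{j-1},s_j)}\Big)\Big],
\qquad\Delta B=(B_{s_j}-B_{s_{j-1}})_{j\le N}.
\end{equation}
Bounding $\E$ from below by $E_{P_\gamma}$, we get for $\gamma\in\Sigma$
\begin{equation}\label{super}
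\Theta(s,z)\ge E\big[\Theta(s',z+\iota_j\gamma^{1/2}W_{s'-s})\big]
+(s'-s)\big(\tfrac12\tr[\gamma F_j(z)]-G_k(F_j(z))\big).
\end{equation}
The next lemma says that $k$-dimensional families persist in the sublevel sets
of $\Theta$.

\begin{lemma}\label{morse}
Let $Q$ be a polyhedron with $\dim Q\le k$, let $Q_0$ be a possibly empty
subpolyhedron, and let $a\in\R$. Let
$\alpha:(\{t\}\times Q)\cup([t,r]\times Q_0)\to\R^M$ be continuous, with
$\Theta(s,\alpha(s,\cdot))<a$ on its domain. Then $\alpha(r,\cdot)$ extends to
a continuous map $Q\to\{\Theta(r,\cdot)<a\}$.
\end{lemma}

\begin{proof}
By induction it suffices to treat one interval $[s_{j-1},s_j]$.

\emph{Step 1: smoothing.} Integrate (\ref{super}) against a nonnegative test
function, divide by $s'-s$ and let $s'-s\to0$. This gives, in distributions,
\[
\partial_s\Theta+\tfrac12\tr[\gamma(\partial^2_{y_jy_j}\Theta+F_j)]\le G_k(F_j)
\quad\text{for each }\gamma\in\Sigma .
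\]
Mollify $\Theta$ in $(s,z)$ and add $\eps|z|^2+\sqrt\eps(s_j-s)$. Take $\eps$
small, and then the radius of mollification small. On a slightly shorter
interval the resulting function $\vartheta$ satisfies
\[
\partial_s\vartheta+G(\partial^2_{y_jy_j}\vartheta+F_j)<G_k(F_j).
\]
Call a critical point of a function on $\R^M$ \emph{low} if the Hessian there
has at most $k$ negative eigenvalues. At a low critical point of
$\vartheta_s=\vartheta(s,\cdot)$, we have
$\partial^2_{y_jy_j}\vartheta\ge-S$ for some $S\in\Sy_d^+$ of rank at most $k$.
By the definition of $G_k$,
\begin{equation}\label{low}
\partial_s\vartheta<0\quad\text{at every low critical point of }\vartheta_s .
\end{equation}
Rescale time affinely back to $[s_{j-1},s_j]$, which preserves (\ref{low}). Fix
$a'<a$ above all the values $\Theta(s,\alpha(s,\cdot))$. By uniform continuity
we can arrange that $\vartheta(s,\alpha(s,\cdot))<a'$ and that
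$\Theta\le\vartheta+(a-a')/2$ everywhere. Note that $\vartheta-\eps|z|^2$ and
all its derivatives are bounded.

\emph{Step 2: the index bound.} Let $\psi$ be smooth, with $\psi-\eps|z|^2$ and
its derivatives bounded. Let $\alpha_0:Q_0\to\R^M$ be continuous. Put
\[
\mathsf m(\psi,\alpha_0)=\inf\Big\{\max_Q\psi\circ\beta:\
\beta\in C(Q;\R^M),\ \beta|_{Q_0}=\alpha_0\Big\}.
\]
If $\mathsf m(\psi,\alpha_0)>\max_{Q_0}\psi\circ\alpha_0$, then $\psi$ has a
low critical point at the level $\mathsf m(\psi,\alpha_0)$. This is the bound
of \cite{LS}, and we recall the reason. Adding a small generic linear function
turns $\psi$ into a proper Morse function $\psi'$, with minimax value
$\mathsf m'$. Suppose that no critical point of $\psi'$ at this level is low.
For small $e>0$, the set $\{\psi'\le\mathsf m'+e\}$ then deformation retracts
onto $\{\psi'\le\mathsf m'-e\}$ with cells of dimension greater than $k$
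attached (\cite{M}, \S3). This pair is $k$-connected. So any competitor $\beta$
with values in the first set can be deformed, relative to $Q_0$, into the
second (\cite{Ha}, Lemma 4.6). This contradicts the definition of
$\mathsf m'$. Now let the linear function tend to zero. The minimax values
converge, the critical points stay bounded, and a limit of low critical points
is low.

\emph{Step 3: monotonicity.} Let $\alpha_s=\alpha(s,\cdot)|_{Q_0}$ and
$\mu(s)=\mathsf m(\vartheta_s,\alpha_s)\vee a'$. Then $\mu(s_{j-1})=a'$. For
$s'$ near $s$, the maps $\alpha_s$ and $\alpha_{s'}$ are homotopic in
$\{\vartheta_{s'}<a'\}$. By the homotopy extension property,
$\mu(s')=\mathsf m(\vartheta_{s'},\alpha_s)\vee a'$. In particular $\mu$ is
continuous.

Suppose that $\mu(s)>a'$ for some $s<s_j$. The set $\mathcal K$ of low critical
points of $\vartheta_s$ is compact. By (\ref{low}),
$\partial_s\vartheta(s,\cdot)<0$ on a compact neighbourhood $\mathcal N$ of
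$\mathcal K$. Choose a smooth $\chi\ge0$ which vanishes near $\mathcal K$ and
equals $\sup|\partial_s\vartheta|$ outside $\mathcal N$. Then
\[
\vartheta_{s+\tau}\le\vartheta_s+\tau\chi\quad\text{for small }\tau\ge0 .
\]
As $\tau\to0$, the low critical points of $\vartheta_s+\tau\chi$ stay bounded
and accumulate only in $\mathcal K$. So for small $\tau$ they lie in the
interior of $\{\chi=0\}$. By Step 2,
$\mathsf m(\vartheta_s+\tau\chi,\alpha_s)$ is then a critical value of
$\vartheta_s$. It is continuous in $\tau$, and the critical values form a null
set by Sard's theorem. Hence it is constant, and $\mu(s+\tau)\le\mu(s)$ for
small $\tau\ge0$.

A continuous function with this property cannot rise above $a'$. Therefore
$\mu(s_j)=a'$. So $\alpha_{s_j}$ has an extension to $Q$ on which
$\vartheta_{s_j}<(a+a')/2$, and hence $\Theta(s_j,\cdot)<a$.
\end{proof}

\begin{lemma}\label{steer}
Let $Q$ be a polyhedron with $\dim Q\le k$. Let
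\[
y:Q\to\R^k,\qquad q\mapsto D^q\in L_G^1(\Omega^t_r;\R^k),\qquad
q\mapsto F^q\in M_G^{1,t}(t,r;\Sy_d)
\]
be continuous on $Q$, with $|D^q|\le\rho$, $|F^q|\le C_1$ and
$\bar\sigma^2C_1(r-t)<C_0\rho$. Suppose that
\begin{equation}\label{neg}
\E\big[K(F^q)-C_0|y(q)+D^q|\big]<0\quad\text{for all }q\in Q .
\end{equation}
Then there is a continuous $\tilde y:Q\to\R^k\setminus\{0\}$ with
$|\tilde y-y|\le\rho$ on $\{|y|\ge3\rho\}$.
\end{lemma}

\begin{proof}
By compactness, (\ref{neg}) survives perturbations that are small uniformly in
$q$. At finitely many points of $Q$, approximate $D^q$ by cylinder functions
and $F^q$ by step processes, with the same bounds and on a common time grid.
Glue them by a partition of unity in $q$, and extend this partition and $y$ to
the ambient space. We may therefore assume that $D^q=D(q,\Delta B)$ and
$F^q=\sum_jF_j(q,\Delta B)1_{[s_{j-1},s_j)}$. Here $y,D,F_j$ are bounded and
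uniformly continuous, $|D|\le\rho$, $|F_j|\le C_1$, and $F_j$ is as in
(\ref{theta}).

Define $\Theta$ with $\varphi(z)=-C_0|y(q)+D(z)|$. By (\ref{theta0}),
$\Theta(t,(q,0))<0$ on $Q$. Take a subpolyhedron $Q_0$ with
$\{|y|\ge3\rho\}\subset Q_0\subset\{|y|\ge2\rho\}$. For $q\in Q_0$ and all $s$,
\[
\Theta(s,(q,0))\le\bar\sigma^2C_1(r-t)-C_0\rho<0 .
\]
Lemma \ref{morse} gives a continuous $\beta:Q\to\{\varphi<0\}$ with
$\beta(q)=(q,0)$ on $Q_0$. Take $\tilde y=(y+D)\circ\beta$.
\end{proof}

\begin{theorem}\label{nec}
In Theorem \ref{main}, (b) implies (a).
\end{theorem}

\begin{proof}
Write $\kappa=\kappa(G)$, which is finite by Lemma \ref{dim}. Suppose that (b)
holds and that (C$_k$) fails for some $1\le k\le\min(n,\kappa)$. We show that
$\kappa-1$ has the property in Definition \ref{kappa}, which is a
contradiction.

\emph{Step 1: the terminal cost.} Since (C$_k$) fails, $G_k$ is finite and
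$H_k$ is continuous. As $k\le n$, we may assume that the failure occurs at
$(t,x_0)$ with $0<t<T$ and with $p_0,\dots,p_k$ affinely independent. Let
$\mathsf h$ be the left side of (C$_k$) there, and let $\mathsf h-5\eps_0$ be
the right side, so that $\eps_0>0$.

Choose $\phi_i\in C_c^\infty(\R^n)$ with value $0$, gradient $p_i$ and Hessian
$A_i$ at $x_0$. Let $\bar\phi$ be their average, and set
\[
\Phi=\min_i\phi_i,\qquad\chi=(\phi_i-\bar\phi)_{i=0}^k,\qquad
\psi=\sum_i\theta_i\phi_i+\tfrac\lambda2|\chi|^2 .
\]
The map $\chi$ takes values in a hyperplane of $\R^{k+1}$, which we identify
isometrically with $\R^k$. It is bounded, so $\Phi\ge\psi-C_0|\chi|$ for some
$C_0>0$. The gradient and Hessian of $\psi$ at $x_0$ are the arguments of $H_k$
in (C$_k$). Thus $l^\psi(v)+G_k(F^\psi(v))\ge\mathsf h$ for all $v\in U$.

Consider the horizon $r=t+\delta$ and the terminal cost $\Phi$. Let $x$ lie in
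a small neighbourhood $O$ of $x_0$, and let $\delta$ be small. Apply
(\ref{ito}) to $\phi_i$, with a constant control attaining
$H(t,x_0,p_i,A_i)$. This gives
$V(t,x)\le\phi_i(x)+\delta(H(t,x_0,p_i,A_i)+\eps_0)$. Averaging with the
weights $\theta_i$, we get $V(t,x)\le\psi(x)+\delta(\mathsf h-4\eps_0)$. Now
apply (\ref{ito}) to $\psi$. For all $u\in\U^t[t,r]$ we obtain
\begin{equation}\label{gap}
J(t,x,u)-V(t,x)\ge3\eps_0\delta
+\E\big[K(F^\psi(u))-C_0|\chi(X_r^{t,x,u})|\big].
\end{equation}

The map $\chi$ is a submersion at $x_0$. So for some $\rho>0$ there is a
Lipschitz map $\mathsf x:\{|y|\le3\rho\}\to O$ with $\chi(\mathsf x(y))=y$. Put
$D=\Pi_\rho(\chi(X_r^{t,x,u})-\chi(x))$. By (\ref{E1}) with $p=4$,
\[
\E\big[|\chi(X_r^{t,x,u})-\chi(x)-D|\big]\le C\rho^{-3}\delta^2 .
\]
Fix $\delta$ so small that this is at most $\eps_0\delta/C_0$ and that
$\bar\sigma^2\delta\max_U|F^\psi|<C_0\rho$. Both $D$ and $F^\psi(u)$ depend
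continuously on $(x,u)$. Hence (\ref{gap}) and Lemma \ref{steer} give the
following.

\begin{description}
\item[($*$)] Let $Q$ be a polyhedron with $\dim Q\le k$. Let
$y:Q\to\{|y|\le3\rho\}$ and $u:Q\to\U^t[t,r]$ be continuous, with
$J(t,\mathsf x(y),u)-V(t,\mathsf x(y))\le\eps_0\delta$ on $Q$. Then there is a
continuous $\tilde y:Q\to\R^k\setminus\{0\}$ with
$\langle\tilde y,y\rangle>0$ on $\{|y|=3\rho\}$.
\end{description}

\emph{Step 2: zero is an unstable value.} We claim that for all
$\eta\in L_G^1(\Omega_t;\R^\kappa)$ and $\eps>0$ there are
$\tilde\eta\in L_G^1(\Omega_t;\R^\kappa)$ and $a>0$ with
\begin{equation}\label{unst}
c\big(\{|\tilde\eta-\eta|>4\eps\}\cup\{|\tilde\eta|<a\}\big)\le2\eps .
\end{equation}
Write $\eta=(\eta_1,\eta_2)\in\R^k\times\R^{\kappa-k}$, and let
$y(e_1)=\Pi_{3\rho}(3\rho e_1/\eps)$ for $e_1\in\R^k$. Apply (\ref{sdpp2}) to
$\xi=\mathsf x(y(\eta_1))$. By Lemma \ref{dense} and (\ref{E2}), there is a
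control $u^{\mathbf B}$ with
$\E[\mathsf j(\eta,\mathbf B)]\le\eps\eps_0\delta/3$, where
\[
\mathsf j(e_1,e_2,q)=J\big(t,\mathsf x(y(e_1)),u^q\big)
-V\big(t,\mathsf x(y(e_1))\big).
\]
The function $\mathsf j$ is nonnegative and uniformly continuous. By Markov's
inequality, $\mathsf j(\eta,\mathbf B)\le\eps_0\delta/3$ outside an event of
capacity at most $\eps$. Apply Definition \ref{kappa} to $(\eta,\mathbf B)$
with a small tolerance. We obtain a vector $Z$ and a polyhedron $Q'$ with
$\dim Q'\le\kappa$ such that, outside an event of capacity at most $2\eps$,
\[
Z\in Q',\qquad|Z-(\eta,\mathbf B)|\le\eps,\qquad
\mathsf j(Z)\le2\eps_0\delta/3 .
\]
Triangulate $Q'$ finely and keep only the simplices that meet
$\{\mathsf j\le2\eps_0\delta/3\}$. Then the last display is still valid, and
$\mathsf j\le\eps_0\delta$ on $Q'$.

For almost every $e_2^*\in\R^{\kappa-k}$, the polyhedron
$Q=Q'\cap\{e_2=e_2^*\}$ has dimension at most $k$. Indeed, on each simplex the
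coordinate map $e_2$ either has rank $\kappa-k$ or has a null image. Fix such
an $e_2^*$ with $|e_2^*|\le\eps$; if $k=\kappa$, take $Q=Q'$. Let $\tilde y$ be
given by ($*$), and define on $Q$
\[
\varsigma=\eps\,\tilde y/|\tilde y|-\Pi_\eps(e_1).
\]
Then $|\varsigma|\le2\eps$, and $e_1+\varsigma$ does not vanish on $Q$. In fact
it has length $\eps$ if $|e_1|\le\eps$, and otherwise its inner product with
$e_1$ is positive. Extend $\varsigma$ continuously to the whole space with the
same bound. The map $\Xi=(e_1+\varsigma,\,e_2-e_2^*)$ has no zero on the compact
set $Q'$. So $\tilde\eta=\Xi(Z)$ satisfies (\ref{unst}).

\emph{Step 3: lowering the dimension.} Let $\eta\in L_G^1(\Omega_t;\R^M)$ and
$\eps>0$. Take $\eta'$ and $Q$ as in Definition \ref{kappa}, and triangulate
$Q$ with mesh at most $\eps$. For each $\kappa$-simplex $S$, identify its
affine hull with $\R^\kappa$ so that the barycentre is $0$. Let
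$\mathrm{pr}_S$ be the orthogonal projection onto this hull. Choose $\eps'>0$
such that every $S$ contains the ball of radius $3\eps'$ about $0$. Apply
Step 2 to each $\mathrm{pr}_S\eta'$. This gives vectors $\tilde\eta_S$ and
$a>0$ such that, outside a further event of capacity at most $\eps$, the vector
$(\eta',(\tilde\eta_S)_S)$ lies in the compact set
\[
\mathcal C=\{(q,(e_S)_S):q\in Q,\ |e_S-\mathrm{pr}_Sq|\le\eps',\ |e_S|\ge a
\text{ for all }S\}.
\]
Let $\tau:\R^\kappa\to[0,1]$ be continuous, equal to $1$ for $|q|\le2\eps'$ and
to $0$ for $|q|\ge3\eps'$. Define a map on $\mathcal C$ as follows. If $q$ is
in the $(\kappa-1)$-skeleton of $Q$, its value is $q$. If $q\in S$, its value
is the radial projection onto $\partial S$ of the nonzero vector
$q+\tau(q)(e_S-q)$. The two rules agree on $\partial S$. So the map is
continuous, has values in the $(\kappa-1)$-skeleton, and differs from $q$ by at
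most $\eps$. Extend it to a bounded continuous map and evaluate it at
$(\eta',(\tilde\eta_S)_S)$. Outside an event of capacity at most $2\eps$, the
result lies in the skeleton and within $2\eps$ of $\eta$. This contradicts the
minimality of $\kappa$.
\end{proof}

Lemma \ref{dim} and Theorems \ref{suff} and \ref{nec} prove Theorem \ref{main}.

\section{Explicit criteria}

Note that $G_1$ is finite exactly when $G(-\beta\beta^T)=0$ for all
$\beta\in\R^d$, that is, when $B$ is degenerate in every direction.

\begin{proposition}\label{lowerdim}
(i) If $G\ne0$ and $G_1$ is finite, then $\kappa(G)\ge1$.

(ii) If $d\ge2$ and $\Sigma=\{0\le\gamma\le I_d\}$, then $\kappa(G)\ge d-1$.
\end{proposition}

\begin{proof}
(i) Choose $\gamma\in\Sigma$ and $i$ with $\gamma_{ii}>0$. Let
$p_0=P_\gamma(B^i_T>2)$ and $0<\eps<p_0/4$. Suppose that $\kappa(G)=0$.
Definition \ref{kappa} for $\eta=B_T^i$ gives $\eta'$ and a finite set $Q$.
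Take $e\in(0,1)\setminus Q$, and approximate $\Pi_1((\eta'-e)/\dist(e,Q))$ in
$L_G^1$ by a cylinder function $\psi(\Delta B)$ with $|\psi|\le1$. We can
achieve
\[
\E[1-|\psi(\Delta B)|]\le2\eps,\qquad
P_\gamma(\pm\psi(\Delta B)>0)\ge p_0-2\eps .
\]
Define $\Theta$ on $[0,T]$ by (\ref{theta}), with $\varphi=1-|\psi|$, $F_j=0$
and no parameter. Let $Z_s=(B_{s\wedge s_j}-B_{s\wedge s_{j-1}})_{j\le N}$. By
(\ref{super}), $\Theta(s,Z_s)$ is a nonnegative continuous
$P_\gamma$-supermartingale, and it starts at a value at most $2\eps$. So it
reaches $1$ with probability at most $2\eps$. Hence there are two paths along
which $\Theta(s,Z_s)<1$ for all $s$, and on which $\psi(Z_T)$ has opposite
signs. Apply Lemma \ref{morse} with $k=1$ to the pair $([0,1],\{0,1\})$, with
$\alpha(0,\cdot)=0$ and with these two paths as boundary data. We get a curve in
$\{\psi\ne0\}$ along which $\psi$ changes sign. This is impossible.

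(ii) Let $k=d-1$ and $G'(A)=\frac12\lambda_{\max}(A)$. Then $G'_k$ is finite.
Let $B'$ be a $G'$-Brownian motion under $\E'$, so that
$\tr\langle B'\rangle_s=s$. Split $[0,T]$ into $k$ equal intervals. For
$q\in Q=[-\frac12,\frac12]^k$, let $dB^q=(\frac12+q_j)^{1/2}dB'$ on the $j$-th
interval. Since $aG'\le G$ for $a\in[0,1]$, we have
$\E'[\zeta(B^q)]\le\E[\zeta]$ for cylinder functions $\zeta$. By density this
extends to $\zeta\in L_G^1$, and $q\mapsto\zeta(B^q)\in L^1_{G'}$ is
continuous. Let $\eta_j+\frac12$ be $k/T$ times the increment of $\tr\qv$ over
the $j$-th interval. Then $\eta(B^q)=q$.

Suppose that $\kappa(G)<k$. Apply Definition \ref{kappa} to $\eta$ with
$\eps=\rho=1/10$, obtaining $\eta'$ and $Q'$. Take $e\notin Q'$ with
$|e|\le\rho$. Put $y(q)=q-e$ and $D^q=(\Pi_\rho(\eta'-\eta))(B^q)$. Then
\[
\E'[-|y(q)+D^q|]\le\E[-|\eta-e+\Pi_\rho(\eta'-\eta)|]
\le-\tfrac9{10}\dist(e,Q')<0 .
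\]
Lemma \ref{steer} for $G'$, with $F^q=0$, gives a continuous map
$\tilde y:Q\to\R^k\setminus\{0\}$ with $|\tilde y(q)-q|\le1/5$ on $\partial Q$.
This contradicts Brouwer's theorem.
\end{proof}

\begin{corollary}\label{cor}
Let (H1) and (H2) hold.
\begin{description}
\item[(i)] Condition (a) holds if $G(-\beta\beta^T)<0$ for some $\beta\in\R^d$.
It also holds, for any $G$, if $H$ is convex in $(p,A)$.
\item[(ii)] Let $G\ne0$, and suppose that $n=1$, or $d=1$, or
$G_2\equiv-\infty$. Then (b) is equivalent to (C$_1$).
\item[(iii)] Let $d=1$ and $G(a)=\frac12\bar\sigma^2a^+$ with $\bar\sigma>0$.
If $b$ does not depend on $v$, then (a) and (b) hold. Conversely, if $\sigma$
never vanishes and (b) holds, then $b$ does not depend on $v$.
\end{description}
\end{corollary}

\begin{proof}
(i) In the first case $H_k\equiv-\infty$ for $k\ge1$. In the second, take
$S=\lambda\sigma^T\sum_i(p_i-\bar p)(p_i-\bar p)^T\sigma$, which has rank at
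most $k$. This bounds the left side of (C$_k$) by
$H(t,x,\sum_i\theta_ip_i,\sum_i\theta_iA_i)$, and Jensen's inequality applies.

(ii) If $G_1\equiv-\infty$, both statements are true. Otherwise
$1\le\kappa(G)\le d$, and the conditions with $k\ge2$ are either absent from
(a) or trivial.

(iii) Here $G_1\equiv0\le G$, so
$H_1=\min_v\{\langle p,b\rangle+f\}\le H$. If $b$ does not depend on $v$, then
$H_1$ is affine in $p$, and (C$_1$) follows. If $\sigma$ never vanishes, then
$\inf_AH(t,x,p,A)=H_1(t,x,p)$. So (C$_1$) makes the concave function
$H_1(t,x,\cdot)$ convex, hence equal to some $\langle p,b_0\rangle+f_0$. Then
$\langle p,b(t,x,v)-b_0\rangle$ is bounded below in $p$, which forces
$b(t,x,v)=b_0$ for all $v$.
\end{proof}

Taking $\beta$ to be a coordinate vector in (i) recovers the theorems of
\cite{Li}. The next example shows that the range of $k$ in (a) can be replaced
neither by $k=1$ nor by $k\le n$.

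\begin{example}\rm
Let $n=2$, $U=\{1,2,3\}$, $\Sigma=\{0\le\gamma\le I_d\}$ and $f=g_{ij}=0$. Let
$z_1,z_2,z_3\in\R^2$ be unit vectors with sum zero, put $z_4=z_1$, and consider
\[
dX_s=z_{u_s}ds+(z_{u_s+1}-z_{u_s})\,d\langle B^1\rangle_s .
\]
For every $d$, $H(p)$ is the median of the three numbers
$\langle p,z_v\rangle$, and $H_k(p)$ is their minimum for $k\ge1$. For each
$p$, at least two indices satisfy $\langle p,z_v\rangle\le H(p)$. Any two
vectors $p_0,p_1$ share such an index, so (C$_1$) holds. The three vectors
$z_1,z_2,z_3$ with equal weights violate (C$_2$), since $H_2(0)=0$ and
$H(z_v)=-\frac12$. By Theorem \ref{main} and Proposition \ref{lowerdim}, (b)
holds for $d=1$ and fails for $d\ge3$, although only $B^1$ enters the equation.
\end{example}

\begin{remark}\rm
The necessity in Theorem \ref{main} concerns random initial data, and it is
false for (\ref{dpp}) alone. Take $G$ as in Corollary \ref{cor}(iii),
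$dX_s=u_sds$, $U=[-1,1]$ and no running cost. Then
$V(t,x)=\min_{|y-x|\le T-t}\Phi(y)$ satisfies (\ref{dpp}), while
$H=H_1=-|p|$ violates (C$_1$).
\end{remark}

\begin{thebibliography}{99}
\bibitem{BS} N. N. Barabanova, A. I. Subbotin, On continuous evasion strategies
in game problems on the encounter of motions, Prikl. Mat. Mekh., 34 (1970).
\bibitem{CIL} M. G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity
solutions of second order partial differential equations, Bull. Amer. Math.
Soc., 27 (1992), 1--67.
\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to
a sublinear expectation: application to $G$-Brownian motion paths, Potential
Anal., 34 (2011), 139--161.
\bibitem{EJ} L. Epstein, S. Ji, Ambiguous volatility and asset pricing in
continuous time, Rev. Financ. Stud., 26 (2013), 1740--1786.
\bibitem{Ha} A. Hatcher, Algebraic Topology, Cambridge University Press, 2002.
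\bibitem{HJ} M. Hu, S. Ji, Dynamic programming principle for stochastic
recursive optimal control problem driven by a $G$-Brownian motion, Stochastic
Process. Appl., 127 (2017), 107--134.
\bibitem{HJL} M. Hu, S. Ji, X. Li, Dynamic programming principle and
Hamilton-Jacobi-Bellman equation under nonlinear expectation, arXiv:2106.02814.
\bibitem{HWZ} M. Hu, F. Wang, G. Zheng, Quasi-continuous random variables and
processes under the $G$-expectation framework, Stochastic Process. Appl., 126
(2016), 2367--2387.
\bibitem{HW} W. Hurewicz, H. Wallman, Dimension Theory, Princeton University
Press, 1941.
\bibitem{LS} A. C. Lazer, S. Solimini, Nontrivial solutions of operator
equations and Morse indices of critical points of min-max type, Nonlinear
Anal., 12 (1988), 761--775.
\bibitem{Li} X. Li, Dynamic programming principle for stochastic optimal
control problem under degenerate $G$-expectation, arXiv:2210.09869.
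\bibitem{LL} X. Li, X. Li, $G$-capacity under degenerate case and its
application, arXiv:2109.07860.
\bibitem{M} J. Milnor, Morse Theory, Princeton University Press, 1963.
\bibitem{P} S. Peng, Nonlinear Expectations and Stochastic Calculus under
Uncertainty, Springer, 2019.
\bibitem{RC} A. Redjil, S. E. Choutri, On relaxed stochastic optimal control
for stochastic differential equations driven by $G$-Brownian motion,
arXiv:1702.08735.
\bibitem{S1} M. S\^{\i}rbu, A note on the strong formulation of stochastic
control problems with model uncertainty, arXiv:1402.4415.
\bibitem{S2} M. S\^{\i}rbu, Asymptotic Perron's method and simple Markov
strategies in stochastic games and control, arXiv:1402.7030.
\end{thebibliography}

\end{document}
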